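\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{A Sparse Interior-Point Method for Planar Semidefinite Programs with Subquadratic Amortized Cost per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\nz}{\mathrm{nz}}

\begin{document}
\maketitle

\begin{abstract}
We consider semidefinite programs of order $n$ whose sparse data have a planar aggregate sparsity pattern. Srijuntongsiri and Vavasis showed that an interior-point iteration for such a program takes $O(n^{5/2})$ operations, which gives about $n^3$ operations for the whole solve. We solve the program to high accuracy in $O(n^{2.311})$ expected arithmetic operations, times a logarithm of the accuracy and of the quality of the starting point, and in $O(n^{1.563})$ space. This amounts to $O(n^{1.811})$ operations per classical iteration, which is less than the size of the Newton matrix. With ordinary matrix multiplication the method takes about $n^3/\sqrt{s}$ operations and $ns$ space for any $1\le s\le n^{3/4}$. The method replaces the logarithmic barrier by an inverse-power barrier scaled at the current point. This barrier can be differentiated sparsely and minimized with one fixed Hessian, and its minimizer is closer to the central path. The inverse of the Hessian is kept in a compressed block Krylov form.
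\end{abstract}

\section{Introduction}

Write $\mathcal{S}^n$ for the real symmetric matrices of order $n$, with inner product $U\bullet V=\tr(UV)$. For data $C,A_1,\ldots,A_m\in\mathcal{S}^n$ and $b\in\R^m$, put $\A(X)=(A_i\bullet X)_{i=1}^m$ and $\A^T(y)=\sum_i y_iA_i$. The associated semidefinite program (SDP) consists of the \emph{primal} problem
\begin{equation}\label{primal}
\min\ \{\,C\bullet X \;:\; \A(X)=b,\ X\succeq0\,\}
\end{equation}
and the \emph{dual} problem
\begin{equation}\label{dual}
\max\ \{\,b^Ty \;:\; S(y):=C-\A^T(y)\succeq0\,\}.
\end{equation}
The \emph{aggregate sparsity graph} $G$ has vertices $1,\ldots,n$, and has an edge $\{j,k\}$ whenever some data matrix has a nonzero entry in position $(j,k)$, $j\ne k$.

Interior-point methods halve the duality gap of this pair in $O(\sqrt n)$ iterations \cite{nn}. When $G$ is sparse, so is the slack $S(y)$, but the primal variable and the $m\times m$ Newton matrix are in general dense. Benson, Ye and Zhang \cite{benson} avoid the primal variable by working in the dual, and Fukuda et al.\ \cite{fukuda} replace it by a partial matrix. Srijuntongsiri and Vavasis \cite{sv} avoid the Newton matrix as well. They multiply by it at the cost of a sparse Cholesky factorization and run conjugate gradient to termination. Their main estimate is that, for planar $G$, an iteration takes $O(n^{5/2})$ operations and $O(n\log n)$ space. The cost of a whole solve is then $n^3$, up to logarithmic factors.

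Several later developments bear on this bound. Andersen, Dahl and Vandenberghe \cite{adv} give multifrontal algorithms for the derivatives of sparse barriers. Solvers based on tree decompositions \cite{gusong,zhang} are very fast for small treewidth, but their bounds exceed $n^3$ at the treewidth $\Theta(\sqrt n)$ of a planar grid. Cutting plane methods \cite{lsw} need about $m^3$ operations. For sparse constraints with $m=\Theta(n)$, $m\le n$, and any $G$, Song and Zhang \cite{sz} recently obtained the exponent $313/108$. Finally, the matrix multiplication exponent is now known to be at most $9/4$ \cite{openai}, and there are corresponding rectangular bounds \cite{uzn}. Inserting the square bound into \cite{sv} gives the exponent $21/8$. Replacing conjugate gradient by a block Krylov solver \cite{eggsv} and using the rectangular bounds gives $2.547$, which is the best that we know how to assemble from existing tools (see the end of Section~\ref{sec_cost}). No method that spends $n^2$ operations on each of $\sqrt n$ iterations can go below $5/2$.

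This paper obtains the exponent $1257/544<2.311$ for planar $G$, in subquadratic space. The precise statement is Theorem~\ref{main}, and Table~\ref{table} compares it with the bounds above. The gain does not depend on fast matrix multiplication or on planarity. For every sparsity pattern, and for a range of values of $s$, we divide the time of the conjugate gradient approach by $\sqrt s$ while multiplying its space by $s$ (Theorem~\ref{general}). We do not improve the time when the space is held at $O(n\log n)$. As in \cite{sv,sz}, all bounds count operations in exact arithmetic.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Method & Products & Total & Per iteration & Space\\
\hline\hline
Srijuntongsiri and Vavasis & ordinary & $3$ & $2.5$ & $1$\\
Theorem~\ref{main}(a) & ordinary & $2.625$ & $2.125$ & $1.75$\\
\hline
Song and Zhang (any $G$) & fast & $2.899$ & $2.399$ & $\ge2$\\
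\cite{sv} with \cite{openai} & fast & $2.625$ & $2.125$ & $1$\\
\cite{sv} with \cite{eggsv,uzn} & fast & $2.547$ & $2.047$ & $1.834$\\
Theorem~\ref{main}(b) & fast & $2.311$ & $1.811$ & $1.563$\\
\hline
\end{tabular}
\caption{Exponents of $n$ for a planar SDP with $O(n)$ nonzero data entries. The cost per iteration is amortized: it is the total divided by $\sqrt n$.}
\label{table}
\end{table}

The new ingredient is a recentering procedure. We move along the central path by the equivalent of $t$ short steps at once. We then return to the path using a polylogarithmic number of Hessians and about $t^2$ linear solves with each. For this we use the barrier $\tr\,(WS(y)^{-1})^{p-1}$, where $W$ is the current slack and $p=O(\log t)$. After such a move the slack may have changed by a factor $t^2$ in either direction, so the direct bound on the condition number of the logarithmic barrier, relative to the old Hessian, is $t^8$. For a regularized version of our barrier it is about $t^4$. The minimizer of this barrier is not the center, but Lemma~\ref{key} shows that it is closer to the center than $W$ is.

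Much of the rest is borrowed. Song and Zhang \cite{sz} also group iterations into epochs, and they measure the motion of the slack by the divergence that we use. Alternating a first-order method with a change of scaling is the plan of projection and rescaling algorithms \cite{ps}, and rescaled penalty functions go back to multiplier methods such as \cite{polyak}. Reuse of a Hessian, also inside accelerated methods, is studied in \cite{dcj,zclz}. The compressed inverse is due to Eberly et al.\ \cite{eggsv0,eggsv}, and Ghadiri, Peng and Vempala \cite{gpv} reuse such inverses across the iterations of an optimization method. Obtaining derivatives by differentiating a sparse factorization is the idea of \cite{sv}.

Section~\ref{sec_prelim} fixes the assumptions and collects facts about centers. Section~\ref{sec_method} presents the method and proves its convergence. Section~\ref{sec_sparse} explains how to evaluate the derivatives that it needs, and Section~\ref{sec_dir} how to solve its linear systems. The costs are added up in Section~\ref{sec_cost} and applied to the maximum cut relaxation in Section~\ref{sec_cut}.

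\section{Preliminaries on centers and divergence}
\label{sec_prelim}

We assume that $n\ge2$ and that the $A_i$ are linearly independent. The data matrices are given as lists of nonzero entries, of total length $\nz$. We are also given a point $y_0$ with $S_0=S(y_0)\succ0$, and numbers $g,\lambda>0$ such that some feasible solution $X_0$ of (\ref{primal}) satisfies
\begin{equation}\label{start}
X_0\bullet S_0\le g,\qquad X_0\succeq\lambda S_0^{-1}.
\end{equation}
Every strictly feasible pair admits such numbers, and $X_0$ itself need not be known. Note that $g/\lambda\ge n$. For a target duality gap $0<\epsilon\le g$, put
\[
\Lambda=\ln(g/\epsilon)+\ln(g/\lambda).
\]
Real arithmetic operations, square roots, comparisons and draws of random integers have unit cost. Space is the number of stored numbers in addition to the input. The notation $\Ot$ hides powers of $\log n$ only. The norm of a matrix is its Frobenius norm.

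For $U,V\succ0$ define the \emph{divergence}
\[
\Phi(U,V)=U^{-1}\bullet V+V^{-1}\bullet U-2n .
\]
It is symmetric, and it is unchanged when the same congruence is applied to both arguments. Also $\Phi(I,K)$ is the sum of $\varphi(k)=k+k^{-1}-2\ge0$ over the eigenvalues $k$ of $K$. Since $(k-1)^2+(k^{-1}-1)^2=\varphi(k)(\varphi(k)+2)$, we have
\begin{equation}\label{frob}
\|K-I\|^2+\|K^{-1}-I\|^2\le\Phi(I,K)\,(\Phi(I,K)+2).
\end{equation}

\begin{lem}\label{triangle}
If $\Phi(W,U)\le\frac14$, then $\Phi(W,V)\le1+\frac74\Phi(U,V)$.
\end{lem}

\begin{proof}
We may take $U=I$. Expanding the inner products shows that
\[
\Phi(W,V)=\Phi(W,I)+\Phi(I,V)+(W^{-1}-I)\bullet(V-I)+(W-I)\bullet(V^{-1}-I).
\]
By Cauchy--Schwarz and (\ref{frob}), the last two terms sum to at most $\frac34(\Phi(I,V)+1)$.
\end{proof}

For $d\in\R^m$, the \emph{center} $y_d$ is the minimizer of $-d^Ty-\ln\det S(y)$. We write $S_d=S(y_d)$. The center is characterized by $S_d\succ0$ and $\A(S_d^{-1})=d$. It exists for every $d$ when the dual feasible set is bounded, which we arrange in Section~\ref{sec_path}. Estimates like the next one are known; compare \cite[Lemma 4.2]{sz}.

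\begin{lem}\label{move}
Whenever the centers exist,
\[
\Phi(S_d,S_{d'})=(d-d')^T(y_d-y_{d'}),\qquad
\Phi(S_d,S_{\rho d})\le n(\rho-1)^2\quad(\rho\ge1).
\]
\end{lem}

\begin{proof}
Write $S=S_d$ and $S'=S_{d'}$. The identity follows from $\Phi(S,S')=(S^{-1}-S'^{-1})\bullet(S'-S)$ and $S'-S=\A^T(y_d-y_{d'})$.

If $d'=\rho d$, then $(\rho S^{-1}-S'^{-1})\bullet(S'-S)=0$. Writing $S^{-1}\bullet S'=nx$, we get $S'^{-1}\bullet S=n(1+\rho-\rho x)$. The product of these two numbers is at least $n^2$, by Cauchy--Schwarz. This says that $(1-x)(\rho x-1)\ge0$, so $x\ge1/\rho$. Hence $\Phi(S,S')=n(\rho-1)(1-x)\le n(\rho-1)^2/\rho$.
\end{proof}

\section{A long-step dual method with an inverse-power barrier}
\label{sec_method}

The method has one parameter $D$, with $2\le D\le n+1$. It is the largest divergence from a center that we allow. Let $p\ge3$ be the least integer with $2^{p-1}\ge3pD$, so that $p=O(\log D)$, and set
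\[
\eta=\frac1{2D},\qquad L=128p^2D,\qquad
\alpha=\sqrt{\frac\eta L}=\frac1{16pD},\qquad
N=\Big\lceil\frac3\alpha\ln\frac1\alpha\Big\rceil .
\]
For $W\succ0$, let $H(W)$ be the positive definite $m\times m$ matrix given by
\[
H(W)z=\A\big(W^{-1}\A^T(z)W^{-1}\big).
\]
This is the Hessian of the logarithmic barrier at slack $W$.

Given a vector $d$ and a point $w$ with $W=S(w)\succ0$, one \emph{round} consists of the following steps.

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Prepare to solve linear systems with $H=H(W)$. Set $x_0=v_0=w$.
\item For $k=0,\ldots,N-1$, compute
\begin{align*}
u_k&=(x_k+\alpha v_k)/(1+\alpha),\\
h_k&=H^{-1}\Big[\A\Big(\big(S(u_k)^{-1}W\big)^{p-1}S(u_k)^{-1}\Big)-d\Big]+\eta(u_k-w),\\
x_{k+1}&=u_k-h_k/L,\\
v_{k+1}&=(1-\alpha)v_k+\alpha(u_k-h_k/\eta).
\end{align*}
\item Return $x_N$ as the new point.
\end{enumerate}

To interpret these steps, define
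\[
Z(y)=W^{-1/2}S(y)W^{-1/2},\qquad K=Z(y_d),\qquad
\mathcal L=\{Z(y)-I:y\in\R^m\}.
\]
These objects appear only in the analysis. The set $\mathcal L$ is a linear space. We give $\R^m$ the inner product $\langle y,y'\rangle=y^THy'$ and its norm, so that $\|y-y'\|=\|Z(y)-Z(y')\|$. With $Z=Z(y)\succ0$, let
\begin{equation}\label{obj}
f(y)=\frac{\tr Z^{1-p}-n}{p-1}+K^{-1}\bullet(Z-I)+\frac\eta2\|Z-I\|^2 .
\end{equation}
Then $f(w)=0$. The middle term equals $-d^T(y-w)$, and $W^{-1/2}Z^{-p}W^{-1/2}=(S(y)^{-1}W)^{p-1}S(y)^{-1}$. Hence $h_k$ is the gradient of $f$ at $u_k$ in our inner product, and step (ii) is Nesterov's accelerated gradient method \cite{nesterov} applied to $f$.

\subsection{Minimizing the inverse-power barrier}

We first show that the eigenvalues of $Z$ stay away from zero on a sublevel set of $f$. Put $\zeta=(3pD)^{-1/(p-1)}$. By the choice of $p$, we have $\frac12\le\zeta<1$.

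\begin{lem}\label{level}
Suppose that $\Phi(W,S_d)\le D$ and $Z=Z(y)\succ0$. Then $f(y)\ge-D+\frac\eta2\|y-w\|^2$. If moreover $f(y)\le D$, then $Z\succeq\zeta I$.
\end{lem}

\begin{proof}
Work in an orthonormal basis in which $Z$ is diagonal, with entries $z_1\le\cdots\le z_n$, and let $k_i=(K^{-1})_{ii}$. Since $K_{ii}\ge1/k_i$, we have $\sum_i\varphi(k_i)\le\Phi(I,K)\le D$. Furthermore
\[
f(y)=\sum_i\chi(z_i,k_i)+\frac\eta2\|y-w\|^2,\qquad
\chi(z,k)=\frac{z^{1-p}-1}{p-1}+k(z-1).
\]
The function $\chi(\cdot,k)$ is convex, is minimized at $z=k^{-1/p}$, and lies above its tangent $(k-1)(z-1)$ at $z=1$. Therefore
\[
\chi(z,k)\ge(k-1)(k^{-1/p}-1)\ge(k-1)(k^{-1}-1)=-\varphi(k),
\]
which gives the first claim. For the second, use instead the bound $k_1(z_1-1)\ge-k_1\ge-\varphi(k_1)-2$ in the term $i=1$. This yields
\[
D\ge f(y)\ge\frac{z_1^{1-p}-1}{p-1}-2-D,
\]
so $z_1^{1-p}\le1+(p-1)(2D+2)\le3pD$.
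\end{proof}

The accelerated method evaluates gradients outside this sublevel set, but only slightly outside. An argument of this kind is used for general objectives in \cite{lqtrj}.

\begin{lem}\label{agd}
Suppose that $\Phi(W,S_d)\le D$. Then all the matrices $S(u_k)$ and $S(x_k)$ are positive definite, and
\[
\frac{\|\nabla f(x_N)\|^2}{2\eta}\le\frac1{16p}.
\]
\end{lem}

\begin{proof}
Let $\zeta'=(1-\frac1{2p})\zeta$, so that $\zeta-\zeta'\ge\frac1{4p}$. Let $\psi(z)=(z^{1-p}-1)/(p-1)$ for $z\ge\zeta'$, and continue $\psi$ to $z<\zeta'$ by its second-order Taylor polynomial at $\zeta'$. Since $(1-\frac1{2p})^{p+1}\ge1-\frac{p+1}{2p}\ge\frac13$,
\[
0<\psi''\le p\,\zeta'^{\,-p-1}\le3p\,\zeta^{1-p}\zeta^{-2}\le36p^2D .
\]
Define $\tilde f$ on all of $\R^m$ by replacing the first term of (\ref{obj}) with $\tr\psi(Z)$. The trace of a convex function of $Z$ is convex in $Z$. Applying this to $\psi(z)$ and to $18p^2Dz^2-\psi(z)$ shows that $\tilde f$ is $\eta$-strongly convex and has an $L$-Lipschitz gradient. It agrees with $f$ where $Z\succeq\zeta'I$.

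The set $\Omega=\{y:\tilde f(y)\le D\}$ is convex and contains $w$. The smallest eigenvalue of $Z(y)$ is continuous and equals $1$ at $w$. By Lemma~\ref{level} it takes no value in $[\zeta',\zeta)$ on $\Omega$. Hence $Z(y)\succeq\zeta I$ throughout $\Omega$.

For now, run step (ii) with $h_k=\nabla\tilde f(u_k)$. Let $x^*\in\Omega$ minimize $\tilde f$, let $f^*=\tilde f(x^*)\le0$, and put
\[
E_k=\tilde f(x_k)-f^*+\frac\eta2\|v_k-x^*\|^2 .
\]
Lemma~\ref{level}, applied at $x^*$, gives $E_0\le D$. We recall the usual proof that $E_{k+1}\le(1-\alpha)E_k$, omitting the index $k$. Smoothness, convexity and strong convexity give
\begin{align*}
\tilde f(x_{k+1})-f^*\le{}&(1-\alpha)\big(\tilde f(x)-f^*+\langle h,u-x\rangle\big)\\
&+\alpha\Big(\langle h,u-x^*\rangle-\frac\eta2\|u-x^*\|^2\Big)-\frac{\|h\|^2}{2L}.
\end{align*}
With $e=(1-\alpha)(v-x^*)+\alpha(u-x^*)$ we have $v_{k+1}-x^*=e-\alpha h/\eta$, so
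\[
\frac\eta2\|v_{k+1}-x^*\|^2\le\frac\eta2\Big((1-\alpha)\|v-x^*\|^2+\alpha\|u-x^*\|^2\Big)-\alpha\langle h,e\rangle+\frac{\|h\|^2}{2L}.
\]
Add the two inequalities. The terms linear in $h$ sum to $(1-\alpha)\langle h,(1+\alpha)u-x-\alpha v\rangle=0$, and the claim follows.

In particular $E_k\le D$. Thus $x_k\in\Omega$, and both $x_k$ and $v_k$ lie within $\sqrt{2D/\eta}=2D$ of $x^*$. It follows that
\[
\|Z(u_k)-Z(x_k)\|=\frac{\alpha}{1+\alpha}\|v_k-x_k\|<4\alpha D=\frac1{4p},
\]
so $Z(u_k)\succ\zeta'I$. The functions $\tilde f$ and $f$ therefore coincide near every $u_k$ and $x_k$, and the iteration that we have analyzed is step (ii) itself. Finally, $\|\nabla f(x_N)\|^2\le2LE_N$ and $E_N\le De^{-\alpha N}\le D\alpha^3$. Hence $\|\nabla f(x_N)\|^2/(2\eta)\le D\alpha=1/(16p)$.
\end{proof}

\subsection{Contraction of the divergence}

The following inequality links the inverse-power barrier to the center of the logarithmic barrier. It does not require $Z$ and $K$ to commute.

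\begin{lem}\label{key}
For all $Z,K\succ0$, with $V=\frac1p(K-I)-(Z-I)$,
\[
\Phi(Z,K)\le\Big(1-\frac1p\Big)\Phi(I,K)+(Z^{-p}-K^{-1})\bullet V .
\]
\end{lem}

\begin{proof}
Put $\theta=1-1/p$, so that $V=\frac1pK+\theta I-Z$. On expanding, the right side minus the left side equals
\[
K\bullet\Big(\frac1pZ^{-p}+\theta I-Z^{-1}\Big)+\tr\Big(\theta Z^{-p}+\frac1pI-Z^{1-p}\Big).
\]
Both matrices in parentheses are positive semidefinite, by the weighted arithmetic-geometric mean inequality applied to the eigenvalues of $Z$.
\end{proof}

\begin{prop}\label{recenter}
Suppose that $\phi=\Phi(W,S_d)\le D$. Then one round returns a strictly feasible point with
\[
\Phi(S(x_N),S_d)\le\Big(1-\frac1{2p}\Big)\phi+\frac1{16p}.
\]
Consequently $\lceil2p\ln(8D)\rceil$ successive rounds bring the divergence to at most $\frac14$.
\end{prop}

\begin{proof}
Let $Z=Z(x_N)$, and let $R$ be the orthogonal projection of $K^{-1}-Z^{-p}+\eta(Z-I)$ onto $\mathcal L$. Then $\|R\|=\|\nabla f(x_N)\|$. The matrix $V$ of Lemma~\ref{key} lies in $\mathcal L$, so
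\begin{align*}
(Z^{-p}-K^{-1})\bullet V&=\big(\eta(Z-I)-R\big)\bullet V
=\Big(\frac\eta p(K-I)-R\Big)\bullet V-\eta\|V\|^2\\
&\le\frac1{4\eta}\Big\|\frac\eta p(K-I)-R\Big\|^2
\le\frac{\eta\|K-I\|^2}{2p^2}+\frac{\|R\|^2}{2\eta}.
\end{align*}
By (\ref{frob}), $\eta\|K-I\|^2\le\eta\phi(\phi+2)\le\phi$. Lemmas~\ref{agd} and~\ref{key} now give the stated inequality. Its right side is at most $D$, so it can be applied again. After $j$ rounds the divergence is at most $De^{-j/(2p)}+\frac18$.
\end{proof}

\subsection{Following the path and recovering a primal solution}
\label{sec_path}

We use the two-phase scheme of \cite{nn}. To make the feasible set bounded, append a $1\times1$ block to the slack:
\[
\bar S(y)=S(y)\oplus\big(1+b^T(y-y_0)/g\big).
\]
The new constraint matrices are $\bar A_i=A_i\oplus(-b_i/g)$, of order $\bar n=n+1$. This adds one isolated vertex to $G$ and at most $m+1$ nonzeros to the data. In this subsection, centers and rounds refer to the enlarged problem.

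Suppose that $\bar S(y)\succeq0$. From $0\le X_0\bullet S(y)=X_0\bullet S_0-b^T(y-y_0)$ and (\ref{start}) we get
\begin{equation}\label{width}
|b^T(y-y_0)|\le g,\qquad 0\le\bar S(y_0)^{-1}\bullet\bar S(y)\le2g/\lambda+2 .
\end{equation}
The feasible set is therefore bounded, and all centers exist. Define
\[
d^{\,0}=\bar\A\big(\bar S(y_0)^{-1}\big),\quad d^{\,1}=\frac bg,\quad
\tau_0=\frac1{4g/\lambda+8},\quad \tau_1=\frac{2\bar ng}{\epsilon},\quad
\rho=1+\frac12\sqrt{\frac D{\bar n}} .
\]
The point $y_0$ is the center for $d^{\,0}$. Starting there, the method visits a sequence of targets $d$. It first takes $d=\tau d^{\,0}$, with $\tau$ decreasing from $1$ to $\tau_0$. It then takes $d=\tau d^{\,1}$, with $\tau$ increasing from $\tau_0$ to $\tau_1$. In each phase $\tau$ changes by the factor $\rho$, except for a shorter last step. For each target the method performs $\lceil2p\ln(8D)\rceil$ rounds.

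Let $w$ be the final point, $W=\bar S(w)$ and $d=\tau_1d^{\,1}$. The method ends by setting
\begin{equation}\label{recover}
z=H(W)^{-1}\big(d-\bar\A(W^{-1})\big),\qquad Y=W^{-1}+W^{-1}\bar\A^T(z)W^{-1}.
\end{equation}
The matrix $Y$ has the form $X'\oplus\xi$ with $\xi\in\R$, and we put $X=gX'/(\tau_1+\xi)$.

\begin{prop}\label{path}
The method performs $\Ot(\sqrt{n/D}\,\Lambda)$ rounds, each of $N=\Ot(D)$ steps. The points $X$ and $w$ are strictly feasible for (\ref{primal}) and (\ref{dual}), and $C\bullet X-b^Tw\le\epsilon$.
\end{prop}

\begin{proof}
Within a phase, consecutive centers have divergence at most $\bar n(\rho-1)^2=D/4$, by Lemma~\ref{move}. At the change of phase, the identity in that lemma and (\ref{width}) bound the divergence by $\tau_0(2g/\lambda+4)=\frac12\le D/4$. If the current slack has divergence at most $\frac14$ from one center, then by Lemma~\ref{triangle} its divergence from the next is at most $1+\frac7{16}D\le D$. Proposition~\ref{recenter} restores the bound $\frac14$. By induction, $\Phi(W,\bar S_d)\le\frac14$ at the end. The number of targets is $O(\sqrt{n/D}\,\ln(\tau_1/\tau_0^2))$, and the logarithm is $O(\Lambda)$ because $n\le g/\lambda$.

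By (\ref{recover}), $\bar\A(Y)=d=\bar\A(\bar S_d^{-1})$. The matrix $W^{1/2}YW^{1/2}-I$ thus has the same inner products with $\mathcal L$ as $K^{-1}-I$. It lies in $\mathcal L$, so it is the projection of $K^{-1}-I$ onto $\mathcal L$. By (\ref{frob}) its norm is at most $\frac34$. Hence $Y\succ0$ and $Y\bullet W\le2\bar n$. The equation $\bar\A(Y)=d$ reads $\A(X')=(\tau_1+\xi)b/g$, so $X$ is strictly feasible. Finally, $C\bullet X-b^Tw=X\bullet S(w)\le2\bar ng/\tau_1=\epsilon$.
\end{proof}

From now on we drop the bars.

\section{Sparse matrix computation}
\label{sec_sparse}

The matrices to which $\A$ is applied in Section~\ref{sec_method} are dense, but $\A$ reads only their diagonal and their entries on the edges of $G$. This section computes those entries. The techniques are standard, and we give the details needed for the counts.

Fix $\beta\in(2,3]$ such that two $k\times k$ matrices can be multiplied in $O(k^\beta)$ operations and $O(k^2)$ space. A positive definite matrix can then be inverted within the same bounds, by block recursion. Ordinary multiplication has $\beta=3$. For faster products we use the following result.

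\begin{thm}[{OpenAI \cite{openai} for $\kappa=1$; Uzna\'nski \cite[Corollary 1.2]{uzn}}]\label{fmm}
For fixed $\kappa\ge1$ and $\delta>0$, a real $k\times k$ matrix can be multiplied by a $k\times\lceil k^\kappa\rceil$ matrix in $O(k^{1+\kappa+1/(4\kappa)+\delta})$ operations.
\end{thm}

We have used here that the exponent of a product is invariant under permuting its three dimensions. The algorithms are recursive applications of a fixed bilinear identity. Evaluated depth first, they need space proportional to their padded inputs and outputs. Padding costs a constant factor for square products, and at most a factor $O(k^\delta)$ otherwise. In particular, every $\beta\in(9/4,3]$ is admissible.

\subsection{Tree decompositions}

A \emph{tree decomposition} of $G$ is a rooted tree with a set of vertices $J_v$, called a \emph{bag}, at each node $v$. Every vertex and every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree. The set $F=\bigcup_vJ_v\times J_v$ is a chordal extension of the aggregate pattern. Define
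\[
M=\sum_v|J_v|^2,\qquad T=\nz+\sum_v|J_v|^\beta .
\]
These bound the space and time needed to assemble $S(y)$ and factor it along the tree. Linear independence of the $A_i$ gives $m\le M$, and $m\le4n$ when $G$ is planar.

The next lemma is a form of the nested dissection of Lipton, Rose and Tarjan \cite{lrt}.

\begin{lem}\label{planar}
For planar $G$, a tree decomposition with $M=O(n\log^3n)$ can be found in $\Ot(n)$ time. Consequently its bags have size $\Ot(\sqrt n)$, and $T=\Ot(\nz+n^{\beta/2})$.
\end{lem}

\begin{proof}
Each node carries a region $R$ and a boundary $B\subseteq R$. The root has all vertices as its region and an empty boundary. If $r=|R|\le4800$, the node is a leaf with bag $R$. Otherwise the planar separator theorem \cite{lt} gives, in $O(r)$ time, a partition of $R$ into $R_1,Q,R_2$ with $|R_i|\le2r/3$, $|Q|\le\sqrt{8r}$, and no edge between $R_1$ and $R_2$. The node receives the bag $B\cup Q$. Its two children have regions $R_i\cup Q$ and boundaries $(B\cap R_i)\cup Q$.

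Every vertex and edge is passed down to some leaf. A vertex follows a single path until it first enters a bag, and it then belongs to the bag of each descendant whose region contains it. So this is a tree decomposition.

We may assume that $n>4800$. The sizes $r_1,r_2$ of the child regions satisfy $r/3\le r_i\le3r/4$ and $r_1+r_2\le r+\sqrt{8r}$. Hence the depth is $O(\log n)$, and the function $\pi(r)=r-20\sqrt r$ satisfies $\pi(r_1)+\pi(r_2)\le\pi(r)$. Every region has $r\ge1600$, so $\pi(r)\ge r/2$. The regions on one level therefore have total size at most $2n$, and $\sum|Q|^2\le16n$ on each level.

Let $\gamma_j$ be the Euclidean norm of the vector of boundary sizes on level $j$. The triangle inequality gives $\gamma_{j+1}\le\gamma_j+\sqrt{32n}$. Each level thus contributes $O(n\log^2n)$ to $M$.
\end{proof}

\subsection{Computing derivatives}

\begin{prop}\label{deriv}
Let $S\succ0$ and $P$ be symmetric matrices supported on the diagonal and the edges of $G$, and let $j\ge1$. The entries in $F$ of $(S^{-1}P)^{j-1}S^{-1}$ can be computed in $O(j^2T)$ operations and $O(jM)$ space. In particular, for a slack $W\succ0$, a product $H(W)z$ costs $O(T)$ operations.
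\end{prop}

\begin{proof}
For $j=1$ we use block elimination followed by the recurrence of Erisman and Tinney \cite{et}; see also \cite{adv}. At a node $v$, let the block index $2$ refer to the vertices that $J_v$ shares with the bag of its parent, and the index $1$ to the rest of $J_v$. Assign each diagonal entry of $S$, and each symmetric pair of nonzero entries, to one bag that contains its indices.

Going up the tree, let $U$ be the matrix on $J_v\times J_v$ that is the sum of the entries assigned to $v$ and the matrices sent by its children. Send $U_{22}-U_{21}U_{11}^{-1}U_{12}$ to the parent. The vertices of block $1$ occur only in the subtree of $v$. Therefore $[U_{11}\ U_{12}]$ contains all nonzeros in their rows of the Schur complement of $S$ that remains after the eliminations below $v$. In particular $U_{11}\succ0$. The inverse of that Schur complement is a principal submatrix of $\Sigma=S^{-1}$, so
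\[
\Sigma_{12}=-U_{11}^{-1}U_{12}\Sigma_{22},\qquad
\Sigma_{11}=U_{11}^{-1}(I-U_{12}\Sigma_{21}).
\]
Going down the tree, these formulas give $\Sigma$ on every bag. Each node needs a constant number of products and positive definite inversions of order at most $|J_v|$.

For general $j$, run the same computation on $S-tP$ over the ring $\R[t]/(t^j)$. The pivot blocks are invertible because their constant terms are. Each product or inversion over this ring takes $O(j^2)$ real matrix operations. The coefficient of $t^{j-1}$ in $(S-tP)^{-1}$ is $(S^{-1}P)^{j-1}S^{-1}$. For the last assertion take $j=2$, $S=W$ and $P=\A^T(z)$.
\end{proof}

Products with several vectors at once are cheaper per vector.

\begin{prop}\label{batch}
Let $G$ be planar, fix $\kappa\ge1$ and $\delta>0$, and let $s\ge n^{(\kappa-1)/2}$. The products of $H(W)$ with $s$ given vectors can be computed in $O\big(s(\nz+n^{1+1/(8\kappa)+\delta})\big)$ operations and $O(sn^{1+\delta})$ space.
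\end{prop}

\begin{proof}
Use the decomposition of Lemma~\ref{planar}, and run the $s$ computations over $\R[t]/(t^2)$ side by side. They all have the same constant terms, which we compute once. That costs $\Ot(n^{\beta/2})$, which is within the bound for $\beta$ close to $9/4$, because $\frac{\kappa-1}2+\frac1{8\kappa}\ge\frac18$. The linear terms are obtained by additions and by multiplying a linear term, on the left or on the right, by one of these shared matrices.

At a bag of size $k$, split the vectors into groups of $\lceil k^{\kappa-1}\rceil$ and concatenate the linear terms within each group. Since $k^{\kappa-1}=\Ot(s)$, there are $\Ot(s/k^{\kappa-1})$ groups. By Theorem~\ref{fmm} the bag costs $\Ot(sk^{2+1/(4\kappa)+\delta})$ operations. Now sum over the bags, using $\sum k^2=\Ot(n)$ and $k=\Ot(\sqrt n)$.
\end{proof}

\section{Computation of the search directions}
\label{sec_dir}

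A round solves $N$ systems with the same matrix $H$, one after another. Conjugate gradient may spend $m$ products with $H$ on each of them. The representation of Eberly et al.\ \cite{eggsv0,eggsv} spends $O(m)$ products once, and then $O(m/s)$ products per system. It rests on the following theorem.

\begin{thm}[{Eberly et al.\ \cite[Theorem 2.1]{eggsv}}]\label{krylov}
Let $H$ have order $qs$, with nonzero leading minors of orders $s,2s,\ldots,qs$. Let $\Delta=\operatorname{diag}(\xi_1I_s,\ldots,\xi_qI_s)$ with indeterminates $\xi_i$, let $B=\Delta H\Delta$, and let $U=[I_s\ \cdots\ I_s]^T$. Then $\mathcal K=[U\ \ BU\ \cdots\ B^{q-1}U]$ has nonzero determinant.
\end{thm}

The next proposition is essentially theirs. We include a proof for positive definite matrices because we also need the space bound.

\begin{prop}\label{inverse}
Let $H\succ0$ have order $m$, let $s\ge1$ be an integer, and let $q=\lceil m/s\rceil$. A representation of $H^{-1}$ can be built, in expectation, with $O(q)$ products of $H$ by a block of $s$ vectors and $\Ot(qs^\beta)$ other operations. It gives $H^{-1}r$ exactly, for any vector $r$, with $O(q)$ products of $H$ by a vector and $\Ot(qs^2)$ other operations. Apart from the products, both stages use $\Ot(qs^2)$ space.
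\end{prop}

\begin{proof}
Pad $H$ with an identity block to order $qs$. Draw the $\xi_i$ independently and uniformly from $\{1,\ldots,2sq^2\}$. The polynomial $\det\mathcal K$ has degree less than $sq^2$. By Theorem~\ref{krylov} and the Schwartz--Zippel lemma, $\mathcal K$ is nonsingular with probability at least $\frac12$. In that case
\[
H^{-1}=\Delta\mathcal K\mathcal H^{-1}\mathcal K^T\Delta,\qquad
\mathcal H=\mathcal K^TB\mathcal K=(\mu_{i+j})_{0\le i,j<q},\qquad \mu_k=U^TB^{k+1}U .
\]
We compute $\mu_0,\ldots,\mu_{2q-1}$ with $2q$ block products, keeping only the current block $B^kU$. The cost of applying $\Delta$, $U$ or $U^T$ is linear in the length of a vector, and we count it as part of a product. The matrix $\mathcal K$ is never stored. We apply $\mathcal K^T$ by repeated multiplication by $B$, and $\mathcal K$ by Horner's rule, with $q-1$ products each. It remains to treat $\mathcal H^{-1}$.

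\emph{Orthogonal polynomials.} For polynomials with $s\times s$ coefficients, let $\langle P,Q\rangle=\sum_{i,j}P_i^T\mu_{i+j}Q_j$. Start from $\Pi_{-1}=0$ and $\Pi_0=I$, and write $\sigma_{j,k}=\langle x^kI,\Pi_j\rangle$ and $\Gamma_j=\sigma_{j,j}$. Define
\begin{equation}\label{three}
\begin{gathered}
\Pi_{j+1}=x\Pi_j-\Pi_ja_j-\Pi_{j-1}c_j,\\
c_j=\Gamma_{j-1}^{-1}\Gamma_j,\qquad a_j=\Gamma_j^{-1}(\sigma_{j,j+1}-\sigma_{j-1,j}c_j),
\end{gathered}
\end{equation}
with $c_0=0$. By induction, $\Pi_j$ is monic of degree $j$ and $\sigma_{j,k}=0$ for $k<j$. The unit block triangular matrix of coefficients of $\Pi_0,\ldots,\Pi_{q-1}$ thus reduces $\mathcal H$ by congruence to $\operatorname{diag}(\Gamma_0,\ldots,\Gamma_{q-1})$. If $\mathcal K$ is singular, the recurrence meets a singular positive semidefinite $\Gamma_j$ with $j<q$. We detect this by a zero pivot and draw again.

\emph{Computing $\Pi_q$ and $\Pi_{q-1}$.} By (\ref{three}),
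\[
[\Pi_{j+\ell}\ \ \Pi_{j+\ell-1}]=[\Pi_j\ \ \Pi_{j-1}]\,\Theta_{j,\ell}(x)
\]
for a $2s\times2s$ matrix polynomial $\Theta_{j,\ell}$ of degree at most $\ell$. We compute it recursively from the \emph{window} of values $[\sigma_{j,k}\ \ \sigma_{j-1,k}]$ with $\max(j-1,0)\le k\le j+2\ell-1$. For $\ell=1$, use (\ref{three}). Otherwise split $\ell=\ell_1+\ell_2$ evenly, and first compute $\Theta_{j,\ell_1}=\sum_i\Theta^{(i)}x^i$. The identity
\[
[\sigma_{j+\ell_1,k}\ \ \sigma_{j+\ell_1-1,k}]=\sum_{i=0}^{\ell_1}[\sigma_{j,k+i}\ \ \sigma_{j-1,k+i}]\,\Theta^{(i)}
\]
gives the window for $\Theta_{j+\ell_1,\ell_2}$ by one polynomial product, since the indices $k+i$ that occur are at most $j+2\ell-1$. Compute $\Theta_{j+\ell_1,\ell_2}$ and multiply the two results. Each polynomial product takes $\Ot(\ell s^\beta)$ operations and $\Ot(\ell s^2)$ space \cite{ck}. The first window is $[\mu_k\ \ 0]$, $0\le k<2q$. We therefore obtain $\Pi_q$, $\Pi_{q-1}$ and $\Gamma_{q-1}$ within the stated bounds.

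\emph{Applying $\mathcal H^{-1}$.} Let $\Psi_{ik}$ be the blocks of $\mathcal H^{-1}$. The congruence above gives $\sum\Psi_{ik}x^iy^k=\sum_{j<q}\Pi_j(x)\Gamma_j^{-1}\Pi_j(y)^T$. The matrix $\Gamma_ja_j=\langle\Pi_j,x\Pi_j\rangle$ is symmetric, so (\ref{three}) telescopes to the Christoffel--Darboux formula
\[
(x-y)\sum_{i,k}\Psi_{ik}x^iy^k=\Pi_q(x)\Gamma_{q-1}^{-1}\Pi_{q-1}(y)^T-\Pi_{q-1}(x)\Gamma_{q-1}^{-1}\Pi_q(y)^T .
\]
If $E_{ik}$ are the coefficients of the right side, then $\Psi_{ik}=\sum_{\ell=0}^kE_{i+1+\ell,\,k-\ell}$. The right side consists of two terms of the form $P(x)Q(y)^T$, whose factors we store. Such a term contributes
\[
\sum_{\ell\ge0}P_{i+1+\ell}\Big(\sum_{k\ge\ell}Q_{k-\ell}^Tr_k\Big)
\]
to the $i$th block of $\mathcal H^{-1}r$. The inner and the outer sums are each a convolution of a sequence of matrices with a sequence of vectors. Each takes $s^2$ scalar polynomial products of degree $O(q)$, that is, $\Ot(qs^2)$ operations.
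\end{proof}

Since the solves are exact, the random choices affect only the running time of the method and not its iterates.

\section{Time and space complexities}
\label{sec_cost}

Under the assumptions of Section~\ref{sec_prelim}, we say that an algorithm \emph{solves the program} if it returns a strictly feasible $y$ for (\ref{dual}) and the entries in $F$ of a strictly feasible $X$ for (\ref{primal}), with $C\bullet X-b^Ty\le\epsilon$. As in \cite{fukuda,sv}, the primal output is a partial matrix that has a positive definite completion.

Let $\mathrm{Build}$ be the expected cost of step (i), and let $\mathrm{Step}$ be the cost of one pass through step (ii). With block size $s$ and $q=\lceil m/s\rceil$, Propositions~\ref{deriv} and~\ref{inverse} give
\begin{equation}\label{costs}
\mathrm{Build}=\Ot(qsT+qs^\beta),\qquad \mathrm{Step}=\Ot(qT+qs^2).
\end{equation}
Computing $d^{\,0}$ and the entries in $F$ of (\ref{recover}) costs no more than one further round. By Proposition~\ref{path}, the expected total is
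\begin{equation}\label{total}
\Ot\Big(\sqrt{n/D}\;\big(\mathrm{Build}+D\cdot\mathrm{Step}\big)\,\Lambda\Big).
\end{equation}

\begin{thm}\label{general}
Let a tree decomposition of $G$ be given. For every integer $s$ with $1\le s\le\min\{m,n,\sqrt T\}$, the program can be solved in $\Ot(mT\sqrt{n/s}\,\Lambda)$ expected operations and $\Ot(M+ms)$ space.
\end{thm}

\begin{proof}
Take $D=s+1$. Since $qs\le2m$ and $s^{\beta-1}\le s^2\le T$, both $\mathrm{Build}$ and $D\cdot\mathrm{Step}$ are $\Ot(mT)$. Block products are done one vector at a time, so the space is $\Ot(M+qs^2)$.
\end{proof}

For comparison, $\sqrt n\,\Lambda$ iterations with $m$ conjugate gradient steps each cost $O(mT\sqrt n\,\Lambda)$. We now come to the main result.

\begin{thm}\label{main}
Suppose that the aggregate sparsity graph is planar.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Let $\nz=O(n^{\beta/2})$. For every integer $1\le s\le n^{\beta/4}$, the program can be solved in
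\[
\Ot\big(n^{(3+\beta)/2}s^{-1/2}\Lambda\big)
\]
expected operations and $\Ot(ns)$ space. In particular, with ordinary matrix multiplication it can be solved in $\Ot(n^{21/8}\Lambda)$ expected operations and $\Ot(n^{7/4})$ space.
\item Let $\nz=O(n^{18/17})$, which includes the case $\nz=O(n)$. For every fixed $\delta>0$, the program can be solved in
\[
O\big(n^{1257/544+\delta}\Lambda\big)
\]
expected operations and $O(n^{25/16+\delta})$ space. For small $\delta$ these bounds are $O(n^{2.311}\Lambda)$ and $O(n^{1.563})$.
\end{enumerate}
The output is correct for every outcome of the random choices.
\end{thm}

\begin{proof}
Use the decomposition of Lemma~\ref{planar}. Since $m=O(n)$ and $s\le n$, we have $q=O(n/s)$.

(a) Here $T=\Ot(n^{\beta/2})$ and $s^2\le n^{\beta/2}$. With $D=s+1$, (\ref{costs}) shows that $\mathrm{Build}$ and $D\cdot\mathrm{Step}$ are both $\Ot(n^{1+\beta/2})$. Substitute this in (\ref{total}). The space is $\Ot(M+qs^2)=\Ot(ns)$. For the last assertion take $\beta=3$ and $s=\lfloor n^{3/4}\rfloor$.

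(b) We may assume that $\delta\le\frac12$. Take $\beta=\frac94+\delta$ and $s=\lceil n^{9/16}\rceil$. Then $T=\Ot(n^{9/8+\delta/2})$ and $q=O(n^{7/16})$, so
\[
\mathrm{Step}=\Ot(n^{25/16+\delta/2}).
\]
For the block products in step (i), use Proposition~\ref{batch} with $\kappa=17/8$, for which $(\kappa-1)/2=9/16$. Each block costs $O(sn^{18/17+\delta/2})$, and there are $O(q)$ blocks in expectation. Since $qs^\beta=O(n^2)$,
\[
\mathrm{Build}=\Ot(n^{35/17+\delta/2}).
\]
Now take $D=\lceil n^{135/272}\rceil$, where $\frac{135}{272}=\frac{35}{17}-\frac{25}{16}$. The exponent of $n$ in (\ref{total}) becomes
\[
\frac12-\frac{135}{544}+\frac{35}{17}+\frac\delta2=\frac{1257}{544}+\frac\delta2 .
\]
The remaining factor $n^{\delta/2}$ absorbs the logarithms. The space is $O(sn^{1+\delta})$.
\end{proof}

Planarity entered only through $m=O(n)$ and the separators in Lemma~\ref{planar}. The theorem therefore extends to any class of graphs that is closed under subgraphs and has $O(\sqrt n)$-vertex separators computable in nearly linear time.

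We can also explain the exponent $2.547$ in Table~\ref{table}. Solving a single Newton system by Propositions~\ref{batch} and~\ref{inverse}, with $s=\lceil n^{5/6}\rceil$ and $\kappa=8/3$, costs $O(n^{2+3/64+\delta})$ operations. A short-step method pays this $\sqrt n\,\Lambda$ times. The further gain in Theorem~\ref{main}(b) comes from Proposition~\ref{recenter}, which lets the method build fewer than $n^{0.252}\Lambda$ representations, up to a constant factor.

\section{Application to maximum cut}
\label{sec_cut}

The test problem of \cite{sv} is the relaxation of Goemans and Williamson \cite{gw}. Let a graph have nonnegative edge weights with sum $\ell>0$ and Laplacian $L_G$. The relaxation has $C=-L_G/4$, $A_i=e_ie_i^T$ and $b=(1,\ldots,1)^T$, and its aggregate sparsity graph is the input graph.

Take $y_0=-\ell b$. Since $L_G\succeq0$ has trace $2\ell$, we have $\frac\ell2I\preceq S_0\preceq\ell I$. Thus (\ref{start}) holds with $X_0=I$, $g=n\ell$ and $\lambda=\ell/2$. For $\epsilon=\varepsilon\ell$ with $0<\varepsilon\le1$, this gives $\Lambda=\ln(2n^2/\varepsilon)$. On a planar graph the relaxation is therefore solved to a gap of $\varepsilon$ times the total weight in $O(n^{2.311}\log(2/\varepsilon))$ expected operations. No starting point has to be supplied, and the bound does not depend on the ratios of the weights.

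\section{Concluding remarks}

We have shown that a sparse planar SDP can be solved to high accuracy in $O(n^{2.311}\Lambda)$ expected operations and subquadratic space. The inverse-power barrier lets a few Hessians serve a long stretch of the central path, and its gradient is a Taylor coefficient of a sparse inversion. Neither a dense primal matrix nor the determinant of a completion is ever computed.

The result is an operation count, and we have not implemented the method. Section~\ref{sec_dir} forms high powers of the Hessian, which would be unstable in floating point, and we claim no bound on bit complexity. The method of Section~\ref{sec_method} does not depend on that representation and can be combined with any solver for $H(W)$.

Two questions remain. Can the exponent be lowered while the space is kept at $\Ot(n)$? And can a round be completed in substantially fewer than $D$ steps? With ordinary multiplication, $\Ot(D^{3/4})$ steps would suffice to solve a whole planar program in $\Ot(n^{5/2}\Lambda)$ operations, essentially the cost of one iteration in \cite{sv}.

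\begin{thebibliography}{99}

\bibitem{adv} M.~S. Andersen, J.~Dahl and L.~Vandenberghe. Logarithmic barriers for sparse matrix cones. \emph{Optim. Methods Softw.}, 28, 2013.

\bibitem{benson} S.~J. Benson, Y.~Ye and X.~Zhang. Solving large-scale sparse semidefinite programs for combinatorial optimization. \emph{SIAM J. Optim.}, 10, 2000.

\bibitem{ck} D.~G. Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Inform.}, 28, 1991.

\bibitem{dcj} N.~Doikov, E.~M. Chayti and M.~Jaggi. Second-order optimization with lazy Hessians. arXiv:2212.00781, 2022.

\bibitem{eggsv0} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann and G.~Villard. Solving sparse integer linear systems. arXiv:cs/0603082, 2006.

\bibitem{eggsv} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann and G.~Villard. Faster inversion and other black box matrix computations using efficient block projections. arXiv:cs/0701188, 2007.

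\bibitem{et} A.~M. Erisman and W.~F. Tinney. On computing certain elements of the inverse of a sparse matrix. \emph{Comm. ACM}, 18, 1975.

\bibitem{fukuda} M.~Fukuda, M.~Kojima, K.~Murota and K.~Nakata. Exploiting sparsity in semidefinite programming via matrix completion I: General framework. \emph{SIAM J. Optim.}, 11, 2001.

\bibitem{gpv} M.~Ghadiri, R.~Peng and S.~S. Vempala. The bit complexity of efficient continuous optimization. arXiv:2304.02124, 2023.

\bibitem{gw} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42, 1995.

\bibitem{gusong} Y.~Gu and Z.~Song. A faster small treewidth SDP solver. arXiv:2211.06033, 2022.

\bibitem{lsw} Y.~T. Lee, A.~Sidford and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{Proc. FOCS}, 2015.

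\bibitem{lqtrj} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin and A.~Jadbabaie. Convex and non-convex optimization under generalized smoothness. In \emph{Proc. NeurIPS}, 2023.

\bibitem{lrt} R.~J. Lipton, D.~J. Rose and R.~E. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.}, 16, 1979.

\bibitem{lt} R.~J. Lipton and R.~E. Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.}, 36, 1979.

\bibitem{nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{nn} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

\bibitem{ps} J.~Pe\~na and N.~Soheili. Solving conic systems via projection and rescaling. \emph{Math. Program.}, 166, 2017.

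\bibitem{polyak} R.~Polyak. Modified barrier functions (theory and methods). \emph{Math. Program.}, 54, 1992.

\bibitem{sz} Z.~Song and R.~Zhang. Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.

\bibitem{sv} G.~Srijuntongsiri and S.~A. Vavasis. A fully sparse implementation of a primal-dual interior-point potential reduction method for semidefinite programming. arXiv:cs/0412009, 2004.

\bibitem{uzn} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem{zhang} R.~Y. Zhang. Complexity of chordal conversion for sparse semidefinite programs with small treewidth. arXiv:2306.15288, 2023.

\bibitem{zclz} X.~Zhang, L.~Chen, C.~Liu and J.~Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

\end{thebibliography}

\end{document}
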